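\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\hED}{\widehat{\mathrm{ED}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\begin{center}
{\Large\sc Testing Full Homogeneity:\\ The Exact Price of Sparse Functional Data}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sf ABSTRACT}\end{center}
\noindent
The energy distance characterizes the equality of two distributions of random curves, but it is built from distances between curves that are never fully observed. We determine how well it can be estimated, and how small a value of it can be detected, when each of $n$ curves per group has H\"older smoothness $\alpha>1/2$ and is measured with error at $N$ random times. The minimax rates are found up to constants for every $n$ and $N$. The two groups may have different and unknown error distributions and sampling densities, at no cost in rate. There are five regimes. Root-$n$ estimation is possible if and only if $N\gtrsim n^{1+1/(4\alpha)}(\log n)^{-(3\alpha+1)/(2\alpha)}$, so every method needs more measurements per subject than there are subjects. In the sparsest regime the rate is $N^{-(2\alpha+1)}$, although a single curve cannot be recovered beyond $N^{-\alpha}$ even without noise. If the number of measurements is random, full homogeneity can be tested consistently exactly when that number is unbounded. For a Poisson number the optimal rate is $\log\log\log n/\log n$.

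\medskip\noindent
KEY WORDS: Energy distance; Longitudinal data; Measurement errors; Minimax rate; Phase transition; Two sample test.

\section{Introduction}

The energy distance of Sz\'ekely and Rizzo (2004) is a standard tool for deciding whether two samples have the same distribution. For random functions $X\sim P$ and $Y\sim Q$ on $[0,1]$ it is
\begin{equation}\label{eq:ed}
\ED(P,Q)=2E\|X-Y\|-E\|X-X'\|-E\|Y-Y'\|,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm, $X'\sim P$, $Y'\sim Q$, and the four functions are independent. It is nonnegative and vanishes only when $P=Q$ (Lyons, 2013). It is therefore a natural measure of the size of an alternative in the problem
\begin{equation}\label{eq:hyp}
H_0:P=Q\qquad\text{versus}\qquad H_A:P\ne Q .
\end{equation}

In practice each curve is seen at finitely many times and with error. Tests of \eqref{eq:hyp} usually deal with this by reconstructing the curves first (Hall and Van Keilegom, 2007; Wynne and Duncan, 2022; Chen et al., 2025) or by predicting principal component scores (Pomann et al., 2016). For the mean function the effect of discrete sampling is well understood. With $n$ curves of smoothness $\alpha$, the parametric rate is reached once there are $N\asymp n^{1/(2\alpha)}$ measurements per curve (Cai and Yuan, 2011; Zhang and Wang, 2016). For discrepancies like \eqref{eq:ed}, the minimax estimation bounds that we know of concern fully observed data (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026).

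Zhu and Wang (2023) asked what is feasible for \eqref{eq:hyp} under a given sampling plan, and described three obstacles. First, the expectations in \eqref{eq:ed} cannot be estimated consistently from sparse data. Second, measurement errors do not average out inside a norm. Drawing on Zhang and Chen (2007), they argued that removing the errors by presmoothing would take more measurements per subject than there are subjects. They therefore turned to the weaker hypothesis that $X(t)$ and $Y(t)$ have the same law for almost every $t$, and gave a consistent test of it. Third, even that test needs the two error distributions to be equal, or to lie in a known parametric family.

These arguments do not come with lower bounds. They leave open which obstacles belong to the problem and which belong to presmoothing, and how much of \eqref{eq:ed} is visible with $N$ measurements per curve. We answer these questions. Put $L=\log n$, $\kappa=2\alpha/(4\alpha+1)$ and
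\begin{equation}\label{eq:rho}
\rho_{n,N}=
\begin{cases}
\dfrac1{N^{2\alpha+1}}+\dfrac{\log(eL/N)}{L}, & N<L,\\[3ex]
\dfrac1L\left\{\Big(\dfrac LN\Big)^{1/2}+\Big(\dfrac{\sqrt L}{N}\Big)^{\kappa}\right\}, & N\ge L .
\end{cases}
\end{equation}
The minimax error for estimating $\ED(P,Q)$ is of order $n^{-1/2}+\rho_{n,N}$, and the smallest uniformly detectable energy distance is of order $n^{-1}+\rho_{n,N}$. The first obstacle is thus real for bounded $N$, but its size is only $N^{-(2\alpha+1)}$. The second holds for every method, with a smaller exponent than presmoothing suggests. The third can be removed without changing the rate.

Several earlier ideas enter the proofs. Polynomial approximation, paired with moment matching for lower bounds, is due to Lepski et al.\ (1999) and was developed by Cai and Low (2011) and Wu and Yang (2019). The exponent $\kappa$ is the one for detecting a single smooth signal (Ingster and Suslina, 2003). For a population of scalar binomial parameters, Tian et al.\ (2017) and Vinayak et al.\ (2019) found the Wasserstein rates $1/N$ and $(N\log n)^{-1/2}$, both of which reappear below. Distinct processes with equal $N$-dimensional marginals were constructed by F\"ollmer et al.\ (2000). Our quantitative example rests on the square-root degree of the OR function (Nisan and Szegedy, 1994), in the dual form of Bogdanov et al.\ (2016).

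The main work lies in the upper bounds, because the two curves in a pair are infinite dimensional and are measured at different times. We use two devices. One is a representation of the norm of a smooth function through $N$ of its values, with error $N^{-(2\alpha+1)}$. The other is an extrapolation over frequency bands, which keeps the logarithmic factors sharp.

Section 2 describes the statistic and states the results. Section 3 presents the least favorable alternatives, and Section 4 concludes. The proofs are in Section 5.

\section{Testing Full Homogeneity}

Let $Z_1,\dots,Z_n\sim P$ and $Z_{n+1},\dots,Z_{n+m}\sim Q$, with $m\ge n\ge3$. We observe the pairs $(T_{ij},z_{ij})$, where
\[
z_{ij}=Z_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N .
\]
The rates depend only on the smaller sample size, so we use $n$ subjects from each group. For distinct $i,i'\le 2n$, let $w_{ii'}=1/n^2$ if the two subjects are in different groups, and $w_{ii'}=-1/\{n(n-1)\}$ otherwise. The usual unbiased energy statistic, which requires the complete curves, is
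\[
\ED_n=\sum_{i\ne i'}w_{ii'}\|Z_i-Z_{i'}\| .
\]
We replace each distance by an estimate $\widehat\Delta_{ii'}$. Averaging over subjects divides its variance by $n$ and leaves its bias unchanged. We therefore accept a large variance in exchange for a very small bias. The construction has three steps, whose tuning parameters are given in Section 5.

\medskip\noindent\textbf{Step 1.} Half of each subject's measurements, including the first two, serve as pilot data. Within each group, compute a histogram density estimate $\widehat g$ from the pilot times. With $\iota_i=\mathbf 1\{|T_{i1}-T_{i2}|\le n^{-1/2}\}$, also compute
\begin{equation}\label{eq:mu}
\widehat\mu(\zeta)=\exp\int_0^\zeta\frac{\sum_i\iota_i(z_{i1}-z_{i2})e^{uz_{i1}}}{\sum_i\iota_ie^{uz_{i1}}}\,du,
\qquad
A_a(z)=\frac{\partial^a}{\partial\zeta^a}\frac{e^{\zeta z}}{\widehat\mu(\zeta)}\Big|_{\zeta=0}.
\end{equation}
Here $\widehat\mu$ estimates the moment generating function of the errors. It treats close measurements as replicates in the identity of Kotlarski (1967); see also Li and Vuong (1998). We set $\widehat\mu=1$ if all $\iota_i$ vanish, and $1/\widehat g=0$ on empty bins.

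For each remaining measurement, draw $T^*_{ij}$ uniformly from the bin containing $T_{ij}$. Let $\psi_0,\psi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Then
\begin{equation}\label{eq:feat}
\frac{z_{ij}\,\psi_r(T^*_{ij})}{\widehat g(T^*_{ij})}
\qquad\text{and}\qquad
\frac{A_a(z_{ij})\,\psi_r(T^*_{ij})}{\widehat g(T^*_{ij})}
\end{equation}
are nearly unbiased for $\langle Z_i,\psi_r\rangle$ and $\langle Z_i^a,\psi_r\rangle$, respectively.

\medskip\noindent\textbf{Step 2.} For a pair of subjects, arrange such quantities in vectors $V_j$, which are conditionally i.i.d.\ with some mean $\theta$. A polynomial $p(\theta)$ has an unbiased estimator $U_p$. It is obtained by replacing each monomial $\theta_{r_1}\cdots\theta_{r_k}$ with the average of $V_{j_1,r_1}\cdots V_{j_k,r_k}$ over distinct $j_1,\dots,j_k$.

To choose $p$, split the frequencies into the bands
\[
I_0=\{0,\dots,M-1\},\qquad I_l=\{2^{l-1}M,\dots,2^lM-1\},\quad 1\le l\le J .
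\]
For a polynomial $\varphi$, the integral $\int\varphi(Z_i-Z_{i'})$ is approximately a sum $\sum_l\Gamma^{(l)}(\theta)$ of quadratic forms, one for each band. We want to estimate $G(\sum_l\Gamma^{(l)})$ for a polynomial $G$ that acts as a square root. The high bands are too noisy for this, so we damp them and extrapolate:
\begin{equation}\label{eq:p}
\Gamma_w=\sum_{l=0}^Jw^l\,\Gamma^{(l)},\qquad p=\mathcal T_\nu\, G(\Gamma_w),\qquad\text{where }\ \mathcal T_\nu\sum_jc_jw^j=\sum_{j\le\nu}c_j .
\end{equation}
This is similar in spirit to SIMEX (Cook and Stefanski, 1994). When $N\gtrsim L$ we take $\varphi(x)=x^2$. For smaller $N$ we integrate \eqref{eq:p} over a family of truncated squares $\varphi$. In both cases $\widehat\Delta_{ii'}=U_p$.

\medskip\noindent\textbf{Step 3.} The statistic $\hED$ is $\sum_{i\ne i'}w_{ii'}\widehat\Delta_{ii'}$, truncated to $[-4,4]$.

\subsection{Convergence Theory}

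Let $\cH$ be the H\"older ball of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by 1, the last of them being H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant 1. Any other radius reduces to this one by rescaling the data.

\begin{assumption}\label{ass:1}\leavevmode
\begin{itemize}
\item[A.1] $P$ and $Q$ are supported on $\cH$, and $\alpha>1/2$.
\item[A.2] The times in the two groups have densities $g_x$ and $g_y$ with values in $[c_0,1/c_0]$, where $0<c_0\le1$.
\item[A.3] Within each group the errors are identically distributed, with $E\varepsilon_{ij}=0$ and $E\exp(|\varepsilon_{ij}|/\sigma)\le2$, where $\sigma>0$.
\item[A.4] All curves, times and errors are mutually independent.
\end{itemize}
\end{assumption}

\begin{remark}
The densities and the error laws are unknown, may differ between the groups, and need not be smooth. Only $\alpha$, $c_0$ and $\sigma$ are taken as known. Unless we say otherwise, the positive constants $c,C$ and those implied by $\asymp$ and $\lesssim$ depend only on these three. The rates below are unchanged if the subjects have different numbers of measurements, all of order $N$, since measurements can be discarded.
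\end{remark}

The first theorem compares $\hED$ with the complete-data statistic and shows that no estimator has a better rate.

\begin{theorem}\label{thm:est}
Under Assumption \ref{ass:1}, for all $m\ge n\ge3$ and $N\ge1$,
\begin{equation}\label{eq:track}
E(\hED-\ED_n)^2\le C(n^{-1}+\rho_{n,N})^2 .
\end{equation}
With the infimum over all estimators and the supremum over all models satisfying Assumption \ref{ass:1},
\[
\inf_{\widetilde E}\ \sup\ \big[E\{\widetilde E-\ED(P,Q)\}^2\big]^{1/2}\asymp n^{-1/2}+\rho_{n,N},
\]
and $\hED$ attains this rate. The lower bound holds even if $Q$ is known, the times are known to be uniform, and the errors are known to be normal with variance $\sigma^2/4$.
\end{theorem}

Comparing the terms in \eqref{eq:rho} gives the rates for the various sampling plans.

\begin{corollary}\label{cor:five}
Let $N^*=n^{1+1/(4\alpha)}L^{-(3\alpha+1)/(2\alpha)}$. For large $n$, the minimax error has the following order.
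\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cll}\hline
&Measurements per subject&Minimax error\\\hline
(i)&$N\le (L/\log L)^{1/(2\alpha+1)}$&$N^{-(2\alpha+1)}$\\
(ii)&$(L/\log L)^{1/(2\alpha+1)}\le N\le L$&$L^{-1}\log(eL/N)$\\
(iii)&$L\le N\le L^{2\alpha+1}$&$(NL)^{-1/2}$\\
(iv)&$L^{2\alpha+1}\le N\le N^*$&$N^{-2\alpha/(4\alpha+1)}L^{-(3\alpha+1)/(4\alpha+1)}$\\
(v)&$N\ge N^*$&$n^{-1/2}$\\\hline
\end{tabular}
\end{center}
In particular, the rate $n^{-1/2}$ is attainable if and only if $N\gtrsim N^*$.
\end{corollary}

\begin{remark}
Presmoothing recovers a curve with error $N^{-\alpha/(2\alpha+1)}$, which guarantees the rate $n^{-1/2}$ when $N\gtrsim n^{1+1/(2\alpha)}$. For $\alpha=2$ this is $n^{5/4}$. The true threshold is then $n^{9/8}(\log n)^{-7/4}$, against $n^{1/4}$ for the mean function.
\end{remark}

Regime (i) reflects a property of the laws themselves. Write $P\sim_NQ$ if $(X(t_1),\dots,X(t_N))$ and $(Y(t_1),\dots,Y(t_N))$ have the same distribution for all $t_1,\dots,t_N$. For $N=1$ this is the marginal homogeneity of Zhu and Wang (2023).

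\begin{theorem}\label{thm:id}
For every $\alpha>0$ and $N\ge1$,
\[
\sup\{\ED(P,Q):\ P,Q\text{ supported on }\cH,\ P\sim_NQ\}\asymp N^{-(2\alpha+1)} .
\]
\end{theorem}

\subsection{Validity of the Tests and Power Analysis}

Fix $\eta\in(0,1/4]$. The minimax separation is the infimum of those $r$ for which some test has, uniformly under Assumption \ref{ass:1}, type I error at most $\eta$ when $P=Q$ and type II error at most $\eta$ when $\ED(P,Q)\ge r$.

\begin{theorem}\label{thm:test}
For all $m\ge n\ge3$ and $N\ge1$, the minimax separation is of order $n^{-1}+\rho_{n,N}$, with constants that may also depend on $\eta$. It is attained by rejecting $H_0$ when $\hED>C_\eta(n^{-1}+\rho_{n,N})$, for a large enough constant $C_\eta$.
\end{theorem}

Thus the complete-data separation $n^{-1}$ is attainable if and only if
\[
N\gtrsim n^{2+1/(2\alpha)}L^{-(3\alpha+1)/(2\alpha)} .
\]

The critical value in Theorem \ref{thm:test} is conservative. When the two groups share their sampling density and error law, permutations can be used instead. In that case carry out Step 1 on the pooled sample. Let $R_0=\sum w_{ii'}\widehat\Delta_{ii'}$, and let $R_1,\dots,R_{S-1}$ be the same sum after independent uniform permutations of the group labels. Put $\widehat p=S^{-1}\#\{0\le l<S:R_l\ge R_0\}$.

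\begin{theorem}\label{thm:perm}
Suppose that Assumption \ref{ass:1} holds with $g_x=g_y$ and a common error law, and fix $S\ge1/\eta$. Then $\Pr(\widehat p\le\eta)\le\eta$ under $H_0$. Moreover, $\Pr(\widehat p\le\eta)\ge1-\eta$ whenever $\ED(P,Q)\ge C_{\eta,S}(n^{-1}+\rho_{n,N})$.
\end{theorem}

In the sparse model of Yao et al.\ (2005), the numbers of measurements are random with a fixed distribution. A finite mean does not rule out a consistent test of \eqref{eq:hyp}.

\begin{corollary}\label{cor:random}
Under Assumption \ref{ass:1}, let subject $i$ have $N_i$ measurements. Suppose the $N_i$ are i.i.d.\ with a fixed law and independent of everything else.
\begin{itemize}
\item[(i)] A level $\eta$ test that is consistent against every $P\ne Q$ exists if and only if $N_i$ has unbounded support.
\item[(ii)] If $N_i$ is Poisson with a positive mean, then as $n\to\infty$ the minimax error and the minimax separation are both of order $\log\log\log n/\log n$.
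\end{itemize}
\end{corollary}

\subsection{Handling of Measurement Errors}

Step 1 uses the independence of the errors and the curves in order to learn the error law. This independence fails for binary responses, and whenever the error variance depends on the signal. We now drop it.

\begin{assumption}\label{ass:2}
Conditions A.1 and A.2 hold and the subjects are independent. Given $Z_i$, the pairs $(T_{ij},\varepsilon_{ij})$ are i.i.d.\ in $j$. The times are independent of $Z_i$, and
\[
E(\varepsilon_{ij}\mid Z_i,T_{ij})=0,\qquad E(\varepsilon_{ij}^2\mid Z_i,T_{ij})\le\sigma^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:het}
Under Assumption \ref{ass:2}, the minimax error is of order $n^{-1/2}+\rho_{n,N}+N^{-1}$, and the minimax separation is of order $n^{-1}+\rho_{n,N}+N^{-1}$. Both are attained by the version of $\hED$ with $\varphi(x)=x^2$.
\end{theorem}

Since $\rho_{n,N}\ge N^{-1}$ for $N\ge L$, knowledge about the errors can improve the rate only when there are fewer than $\log n$ measurements per subject. In the sparsest regime it improves the rate from $N^{-1}$ to $N^{-(2\alpha+1)}$.

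\section{Examples}

Three pairs of distributions account for all the terms in \eqref{eq:rho}. Lemma \ref{lem:mom} below gives, for each $k\ge1$, probability measures $\pi_0,\pi_1$ on $[0,1]$ such that
\begin{equation}\label{eq:pi}
\int u^j\,d\pi_0=\int u^j\,d\pi_1\quad(j\le k),\qquad \pi_0(\{0\})\ge\tfrac12,\qquad \pi_1\big([\tfrac1{4k^2},1]\big)=1 .
\end{equation}
In each example, $P_0$ and $P_1$ are the laws of $X$ when $u\sim\pi_0$ and $u\sim\pi_1$, respectively. Fix a nonzero $C^\infty$ function $\Psi$ with compact support in $(0,1)$ and $0\le\Psi\le1$. For $\xi\in[-1,1]^M$ put
\[
f_\xi(t)=\sum_{j=1}^M\xi_j\Psi(Mt-j+1).
\]
Then $hf_\xi\in\cH$ whenever $0\le h\le cM^{-\alpha}$.

\begin{example}[Rare bumps]\label{ex:1}
Take $k=N$, $M=12N^2$ and $X=cM^{-\alpha}f_\xi$, where the $\xi_j$ are i.i.d.\ Bernoulli$(u)$ given $u$. At least half of the curves vanish under $P_0$, while most have a bump under $P_1$. Nevertheless $P_0\sim_NP_1$. This pair gives regime (i).
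\end{example}

\begin{example}[Random levels]\label{ex:2}
Let $X(t)=h\sqrt u\,\xi$ for all $t$, where $\xi$ is an independent random sign. This pair gives regimes (ii) and (iii).
\end{example}

\begin{example}[Oscillations of random size]\label{ex:3}
Let $X=h\sqrt u\,f_\xi$, where the $\xi_j$ are random signs, independent of each other and of $u$, and $h\asymp M^{-\alpha}$. This pair gives regime (iv), and hence the threshold $N^*$.
\end{example}

\section{Conclusion}

The cost of discrete and noisy sampling for the energy distance is $\rho_{n,N}$, in both estimation and testing. The first few measurements on a subject are much more informative than curve reconstruction suggests, provided the number of subjects is very large. Matching the complete-data rates, on the other hand, takes more measurements than subjects. Unknown and unequal error distributions affect neither conclusion.

The results are worst-case statements over a bounded H\"older ball with known $\alpha$. The estimator uses $U$-statistics of high order, and we do not claim that it can be computed efficiently. Adaptation to $\alpha$, unbounded or rougher curves, and practical versions of the statistic remain open.

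\section{Technical Details}

Write $\beta=\min(\alpha,1)$. For vectors, $\|\cdot\|$ is the Euclidean norm.

\subsection{Auxiliary Results}

We use the following classical facts; see DeVore and Lorentz (1993, Chapters 4, 7 and 8).
\begin{itemize}
\item[(J1)] If $f\in\cH$, then $\sum_{r\ge M}\langle f,\psi_r\rangle^2\le CM^{-2\alpha}$ for $M\ge1$. The same holds for the ball of smoothness $\beta$, with $\beta$ in place of $\alpha$.
\item[(J2)] If $f\in C^{k_0}[-2,2]$ and $q\ge k_0$, some polynomial $g$ of degree at most $q$ satisfies $\|(f-g)^{(j)}\|_\infty\le C_{k_0}q^{j-k_0}\|f^{(k_0)}\|_\infty$ for $0\le j\le k_0$. If $f$ is even, $g$ can be taken even.
\item[(M)] A polynomial $g$ of degree at most $K$ satisfies $\|g'\|_\infty\le2K^2\|g\|_\infty$ on $[0,1]$.
\item[(B)] If $g$ has degree at most $K$ and $|g|\le1$ on $[-1,1]$, then $|g(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^K$ on $\mathbb C$. Hence $|g(z)|\le(1+2|z|)^K$, and $|g(z)|\le e^{CK|z-x|}$ for every $x\in[-1/2,1/2]$.
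\end{itemize}
We also use the identity
\begin{equation}\label{eq:scale}
r=\pi^{-1/2}\int_0^\infty(1-e^{-r^2/s^2})\,ds,\qquad r\ge0 .
\end{equation}

The first lemma bounds a Hoeffding decomposition by a norm in the space of Bargmann (1961). Related expansions are used for bias reduction by Zhou et al.\ (2021). Let $W$ be a vector of independent standard complex normal variables, so that $E|W_r|^2=1$.

\begin{lemma}\label{lem:var}
Let $V_1,\dots,V_N$ be i.i.d.\ vectors with mean $\theta$ and covariance at most $vI$. Let $p$ be a real polynomial of degree at most $N$, and put $\tau^2=ev/N$. For every real $c_*$,
\[
\var(U_p)\le E|p(\theta+\tau W)-c_*|^2 .
\]
\end{lemma}

\begin{proof}
Write $(N)_k=N!/(N-k)!$. The rule $p\mapsto U_p$ is linear and commutes with translations. Taylor's formula at $\theta$ therefore gives
\[
U_p-p(\theta)=\sum_{k=1}^N\frac1{(N)_k}\sum_{j_1<\dots<j_k}\nabla^kp(\theta)[V_{j_1}-\theta,\dots,V_{j_k}-\theta].
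\]
The inner terms are centered and mutually uncorrelated. Each has second moment at most $v^k\|\nabla^kp(\theta)\|^2$, in the Euclidean norm of the tensor. Since $(N)_k\ge(N!)^{k/N}\ge(N/e)^k$,
\[
\var(U_p)\le\sum_{k=1}^N\frac{v^k\|\nabla^kp(\theta)\|^2}{k!\,(N)_k}\le\sum_{k=1}^N\frac{\tau^{2k}}{k!}\|\nabla^kp(\theta)\|^2 .
\]
Distinct monomials in $W$ are orthogonal and $E|W_r|^{2j}=j!$. Hence the last sum equals $E|p(\theta+\tau W)-p(\theta)|^2$, and $Ep(\theta+\tau W)=p(\theta)$. Replacing $p(\theta)$ by $c_*$ can only increase the expectation.
\end{proof}

\begin{lemma}\label{lem:ext}
In Lemma \ref{lem:var}, let $p$ be given by \eqref{eq:p}, with real quadratic forms $\Gamma^{(l)}$ and a real polynomial $G$ of degree at most $N/2$. For every $R>1$ and real $c_*$,
\begin{align*}
|EU_p-G(\Gamma_1(\theta))|&\le\frac{R^{-\nu}}{R-1}\max_{|w|=R}|G(\Gamma_w(\theta))-c_*|,\\
\var(U_p)&\le16^{\nu+1}\max_{|w|=1/4}E|G(\Gamma_w(\theta+\tau W))-c_*|^2 .
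\end{align*}
\end{lemma}

\begin{proof}
Write $G(\Gamma_w(x))-c_*=\sum_jc_j(x)w^j$. The first bound is Cauchy's estimate for $c_j(\theta)$, summed over $j>\nu$. For the second, the Cauchy--Schwarz inequality gives
\[
|p(x)-c_*|^2\le16^{\nu+1}\sum_j16^{-j}|c_j(x)|^2 .
\]
By Parseval's identity, the sum is the mean of $|G(\Gamma_w(x))-c_*|^2$ over $|w|=1/4$. Now apply Lemma \ref{lem:var}.
\end{proof}

\subsection{One Pair of Curves with Many Measurements}

For an integer $1\le k\le N$, set
\[
s=(\sqrt k/N)^\kappa+(k/N)^{1/2},\qquad K=\lceil k/s\rceil,\qquad M=\lceil s^{-1/\alpha}\rceil,
\]
and let $J\ge0$ be the least integer with $2^{\alpha J}\ge k$. Since $s\le2$ and $2/\kappa=4+1/\alpha$,
\begin{equation}\label{eq:rel}
K\le N,\qquad Ks\le2k,\qquad k/N\le s^2,\qquad Mk/N^2\le Cs^4 .
\end{equation}

Convolve $16|\cos t|$ with the nonnegative Jackson kernel of degree at most $K$. The result is $F(16\cos t)$ for an even polynomial $F(x)=G(x^2)$ of degree at most $K$. Its error is at most $C/K$, and its derivative in $t$ is bounded by 16. Thus $|F(x)-|x||\le C/K$ and $|F'(x)|\le2$ on $[-8,8]$. Define $p$ by \eqref{eq:p} with this $G$, with $\Gamma^{(l)}(x)=\sum_{r\in I_l}x_r^2$, and with $\nu=\lceil C_1k\rceil$ for a large constant $C_1$.

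\begin{proposition}\label{prop:dense}
Let $D\in2\cH$. Let $V_1,\dots,V_N$ be i.i.d.\ with covariance at most $CI$ and with mean $\theta$ within distance $s/k$ of $(\langle D,\psi_r\rangle)_{r<2^JM}$. Then
\[
\big|EU_p-\|D\|\big|\le Cs/k,\qquad \var(U_p)\le(s/k)^2e^{Ck}.
\]
\end{proposition}

\begin{proof}
Put $y=\|\theta\|\le4$. By (J1) and the choice of $J$, we have $|y-\|D\||\le Cs/k$ and $\Gamma^{(l)}(\theta)\le Cs^24^{-\alpha l}$ for $1\le l\le J$. Therefore
\begin{equation}\label{eq:gw}
|\Gamma_w(\theta)-y^2|\le Cs^2\qquad\text{for }|w|\le2^\alpha .
\end{equation}
Applying (B) to $F'$ on $[-8,8]$ gives $|F(y+\zeta)-F(y)|\le2|\zeta|e^{CK|\zeta|}$ for complex $\zeta$. For complex $\zeta_1$ and $\zeta_2$, one of the square roots of $(y+\zeta_1)^2+\zeta_2$ lies within $|\zeta_2|^{1/2}$ of $y+\zeta_1$. Hence
\begin{equation}\label{eq:star}
\big|G\big((y+\zeta_1)^2+\zeta_2\big)-F(y)\big|\le\frac CK\exp\{CK(|\zeta_1|+|\zeta_2|^{1/2})\}.
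\end{equation}

\emph{Bias.} Use Lemma \ref{lem:ext} with $R=2^\alpha$ and $c_*=F(y)=G(\Gamma_1(\theta))$. By \eqref{eq:gw} and \eqref{eq:star} with $\zeta_1=0$,
\[
|EU_p-F(y)|\le CK^{-1}2^{-\alpha\nu}e^{Ck}\le C/K
\]
when $C_1$ is large. As $|F(y)-y|\le C/K$ and $1/K\le s/k$, the first claim follows.

\emph{Variance.} Fix $|w|=1/4$, and let $\Lambda$ be the diagonal matrix with entries $w^l$ on $I_l$. Put $\Xi=W^\top\Lambda W$ and $\zeta_1=\tau\theta^\top\Lambda W/y$, with $\zeta_1=0$ if $y=0$. Then
\[
\Gamma_w(\theta+\tau W)=(y+\zeta_1)^2+\zeta_2,\qquad \zeta_2=\Gamma_w(\theta)-y^2+\tau^2\Xi-\zeta_1^2 ,
\]
so $|\zeta_2|^{1/2}\le Cs+\tau|\Xi|^{1/2}+|\zeta_1|$. By Lemma \ref{lem:ext}, \eqref{eq:star} and the Cauchy--Schwarz inequality, it suffices to show, for any fixed $C'$, that
\[
E\exp(C'K|\zeta_1|)\le e^{Ck}\qquad\text{and}\qquad E\exp(C'K\tau|\Xi|^{1/2})\le e^{Ck}.
\]
The first bound holds because $\zeta_1$ is complex normal with variance at most $\tau^2$, and $K^2\tau^2\le Ck^2/(Ns^2)\le Ck$.

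For the second, we have $C'K\tau|\Xi|^{1/2}\le C''k+t|\Xi|$ with $t=(C'K\tau)^2/(4C''k)$. Choose the constant $C''$ so that $t\le1/4$. By rotation invariance, the real and imaginary parts of $\Xi$ are each distributed as $\sum_r|\Lambda_{rr}|(\xi_r^2-\xi_r'^2)/2$, with independent standard normal $\xi_r,\xi'_r$. For $|u|\le1/2$, the moment generating function of this sum is
\[
\prod_r(1-u^2|\Lambda_{rr}|^2)^{-1/2}\le\exp\Big(u^2\sum_r|\Lambda_{rr}|^2\Big)\le\exp(2u^2M).
\]
Since $|\Xi|\le2\max(|\mathrm{Re}\,\Xi|,|\mathrm{Im}\,\Xi|)$, it follows that $Ee^{t|\Xi|}\le4\exp(8t^2M)$. Finally, $t^2M\le Ck^2M/(N^2s^4)\le Ck$ by \eqref{eq:rel}.
\end{proof}

\subsection{One Pair of Curves with Few Measurements}

A smooth function with a small $L^2$ norm is uniformly small. At small scales $s$ in \eqref{eq:scale} we may therefore truncate its square. The outer polynomial then has a shorter range to cover, and resolves it more finely. The next lemma makes this precise for every $\alpha>0$. Write $|G|_*=\max_{[0,4]}|G|$.

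\begin{lemma}\label{lem:rep}
There are integers $N_0$ and $C_0$, depending only on $\alpha$, with the following property. Let $N\ge N_0$, let $d$ be an integer with $1\le d\le N^{2\alpha}$, and put $s_0=1/(Nd)$ and $q=C_0d$. For $s\ge s_0$ there are polynomials $\varphi_s$ of degree at most $q$ and $G_s$ of degree at most $N/2$, measurable in $s$, such that $0\le\varphi_s\le3$ on $[-2,2]$, $\int_{s_0}^\infty|G_s|_*\,ds\le C$, and
\begin{equation}\label{eq:rep}
\sup_{D\in2\cH}\left|\,\|D\|-\pi^{-1/2}\int_{s_0}^\infty G_s\Big(\int_0^1\varphi_s(D(t))\,dt\Big)ds\right|\le\frac C{Nd}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\gamma\in(2\alpha/(2\alpha+1),1)$ and an integer $k_0$ with $\gamma(k_0-2)\ge2$ and $(1-\gamma)k_0\ge2$. Take $N_0=k_0$. Fix an even $C^\infty$ function $\chi$ that equals $x^2$ on $[-1,1]$, takes values in $[1,2]$ elsewhere, and is constant for $|x|\ge2$. Given $s\ge s_0$, put
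\[
\lambda=s/s_0,\qquad B=\min(2,\lambda^\gamma/d),\qquad b=B^2/s^2,\qquad f(x)=\chi(x/B).
\]
We approximate $e^{-\|D\|^2/s^2}$ in three steps, each with error at most $C\lambda^{-2}$.

\emph{Truncation.} Let $h=\|D\|_\infty\le2$. If $h\le B$, then $b\int f(D)=\|D\|^2/s^2$. If $h>B$, then $B=\lambda^\gamma/d$, and $|D|\ge h/2$ on an interval of length $ch^{1/\alpha}$. The last fact follows from the H\"older condition when $\alpha\le1$, and from the interpolation inequality $\|D'\|_\infty\le Ch^{1-1/\alpha}$ when $\alpha>1$. So if $h>B$, both $b\int f(D)$ and $\|D\|^2/s^2$ are at least
\[
cbB^{1/\alpha}=c\lambda^{\gamma(2+1/\alpha)-2}N^2d^{-1/\alpha}\ge c\lambda^{\gamma(2+1/\alpha)-2}.
\]
The exponent of $\lambda$ is positive. In both cases, therefore, $|e^{-\|D\|^2/s^2}-e^{-b\int f(D)}|\le C\lambda^{-2}$.

\emph{The inner polynomial.} If $B=2$, take $\varphi_s(x)=x^2/4$, which equals $f$ on $[-2,2]$. Otherwise take the even polynomial $g$ that (J2) gives for $f$, and put $\varphi_s=g-g(0)$. The function $f-\varphi_s$ is even and vanishes at 0. The cases $j=0$ and $j=2$ of (J2) give
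\[
|f(x)-\varphi_s(x)|\le C(qB)^{2-k_0}\min(1,x^2/B^2)\le\tfrac12\lambda^{-2}f(x),\qquad|x|\le2,
\]
where we used $qB=C_0\lambda^\gamma$ and took $C_0\ge k_0$ large. Hence $0\le\varphi_s\le3$. With $u=b\int f(D)$, the mean value theorem gives
\[
|e^{-u}-e^{-b\int\varphi_s(D)}|\le\tfrac12\lambda^{-2}ue^{-u/2}\le\lambda^{-2}.
\]

\emph{The outer polynomial.} The $k_0$th derivative of $1-e^{-bx^2}$ is bounded by $Cb^{k_0/2}$, and $\sqrt b\le N\lambda^{\gamma-1}$. By (J2), some even polynomial $G_s(x^2)$ of degree at most $N$ approximates this function on $[-2,2]$ within $C\lambda^{-(1-\gamma)k_0}\le C\lambda^{-2}$.

The three steps together give
\[
\sup_{D\in2\cH}\Big|1-e^{-\|D\|^2/s^2}-G_s\Big(\int\varphi_s(D)\Big)\Big|\le C\frac{s_0^2}{s^2}.
\]
Since $b\le4/s^2$ and $s_0\le1$, we also have $|G_s|_*\le\min(1,4b)+C\lambda^{-2}\le C\min(1,s^{-2})$. A pair $(\varphi_s,G_s)$ satisfies both bounds in a neighborhood of $s$ if $C$ is doubled. The pairs can therefore be chosen piecewise constant in $s$. Integrate over $s\ge s_0$ and use \eqref{eq:scale}, in which the range $s<s_0$ contributes at most $s_0$.
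\end{proof}

We now turn \eqref{eq:rep} into an estimator. Let $M=\lceil C_2^d\rceil$ and $\nu=\lceil C_3N\rceil$ for large constants $C_2$ and $C_3$. Let $J$ be the least integer with $2^{\beta J}\ge N^3d$, and put $\delta=(2^JM)^{-\beta}$. The vector $\theta$ now has coordinates $\theta^x_{a,r}$ and $\theta^y_{a,r}$, for $0\le a\le q$ and $r<2^JM$. Expand $\varphi_s(x-y)=\sum_{a,b}c_{ab}x^ay^b$ and put
\[
\Gamma^{(l)}(\theta)=\sum_{a,b}c_{ab}\sum_{r\in I_l}\theta^x_{a,r}\theta^y_{b,r}.
\]
Define $p_s$ by \eqref{eq:p} with $G=G_s$, and let $p=\pi^{-1/2}\int_{s_0}^\infty p_s\,ds$.

\begin{proposition}\label{prop:sparse}
Let $N$ and $d$ be as in Lemma \ref{lem:rep}, and let $X,Y\in\cH$ be fixed. Let $V_1,\dots,V_N$ be i.i.d.\ with mean $\theta$ and covariance at most $vI$, where $v\ge1$. Suppose that for each $a\le q$, the vectors $\theta^x_{a,\cdot}$ and $\theta^y_{a,\cdot}$ are within distance $\delta$ of $(\langle X^a,\psi_r\rangle)_{r<2^JM}$ and $(\langle Y^a,\psi_r\rangle)_{r<2^JM}$, respectively. Then
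\[
\big|EU_p-\|X-Y\|\big|\le\frac C{Nd},\qquad\var(U_p)\le(C^dv)^N .
\]
\end{proposition}

\begin{proof}
Fix $s$ and let $u=\int\varphi_s(X-Y)=\sum c_{ab}\langle X^a,Y^b\rangle\in[0,3]$. By (B) and Cauchy's estimates, $\sum|c_{ab}|\le C^d$. The functions $X^a$ and $Y^a$ are bounded by 1 and are $\beta$-H\"older with constant $a$. So (J1) gives, for $C_2$ large and $1\le l\le J$,
\[
|\Gamma^{(l)}(\theta)|\le C^d(2^lM)^{-2\beta}\le4^{-\beta l},\qquad|\Gamma_1(\theta)-u|\le C^d\delta\le N^{-3}d^{-1}.
\]
It follows that $|\Gamma_w(\theta)|\le C$ for $|w|=2^\beta$. By (B),
\begin{equation}\label{eq:grow}
|G_s(z)|^2\le|G_s|_*^2\,C^N(1+|z|)^N,\qquad z\in\mathbb C .
\end{equation}
Lemma \ref{lem:ext}, with $R=2^\beta$, $c_*=0$ and $C_3$ large, now gives $|EU_{p_s}-G_s(\Gamma_1(\theta))|\le2^{-N}|G_s|_*$. By (M), $|G_s^{(j)}(u)|\le N^{2j}|G_s|_*$, so Taylor's formula gives
\[
|G_s(\Gamma_1(\theta))-G_s(u)|\le(e^{1/(Nd)}-1)|G_s|_* .
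\]
Since $d\le N^{2\alpha}$, both errors are at most $C|G_s|_*/(Nd)$. Integrating in $s$ and using \eqref{eq:rep} proves the bias bound.

Let $W_{(l)}$ be the part of $W$ in band $l$. For $|w|=1/4$,
\[
|\Gamma_w(\theta+\tau W)|\le C^d\Big(\|\theta\|^2+\tau^2\sum_l4^{-l}\|W_{(l)}\|^2\Big).
\]
Here $\|\theta\|^2\le8(q+1)$. The variable $\|W_{(l)}\|^2$ has a gamma distribution with shape at most $2(q+1)2^lM$, so its $L^N$ norm is at most $2(q+1)2^lM+N$. Hence $1+|\Gamma_w(\theta+\tau W)|$ has $L^N$ norm at most $C^dv$. By \eqref{eq:grow} and Lemma \ref{lem:ext}, $\var(U_{p_s})\le|G_s|_*^2(C^dv)^N$. Minkowski's inequality in $s$ completes the proof.
\end{proof}

\subsection{The Pilot Estimates}

We first make three reductions for the upper bounds.
\begin{itemize}
\item If $n$ or $N$ is below a fixed constant, then $n^{-1}+\rho_{n,N}\ge c$, and we set all $\widehat\Delta_{ii'}=0$. So we may assume that both are large.
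\item Changing $N$ by a bounded factor changes $\rho_{n,N}$ by a bounded factor. So we may assume that each subject has $N$ pilot measurements and $N$ further measurements.
\item At $N=\lfloor n^{1/\kappa}\rfloor$ we have $\rho_{n,N}\le C/n$. By discarding measurements we may assume that $N\le n^{1/\kappa}$.
\end{itemize}

In this subsection we consider one group and condition on its curves, which are arbitrary elements of $\cH$. The histogram has $M_*=\lceil(nN)^{1/(2\beta+1)}\rceil$ equal bins. Put $\delta_n=(nN)^{-\beta/(2\beta+1)}\sqrt L$. Let $(T,T^*,z)$ refer to one non-pilot measurement of a given subject, and let $E_*$ denote expectation given the curves and the pilot data.

\begin{lemma}\label{lem:design}
With probability at least $1-n^{-2}$, there is a linear map $f\mapsto f^\sharp$ with the following properties.
\begin{itemize}
\item[(i)] $\|f^\sharp\|_\infty\le2\|f\|_\infty$. If $f$ is bounded by $b$ and is $\beta$-H\"older with constant $b$, then $\|f^\sharp-f\|_\infty\le Cb\delta_n$.
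\item[(ii)] Suppose $E_*\{A(z)\mid T\}=f(T)$ and $E_*\{A(z)^2\mid T\}\le v$. Then, for every $\psi\in L^2[0,1]$, the variable $A(z)\psi(T^*)/\widehat g(T^*)$ has conditional mean $\langle f^\sharp,\psi\rangle$ and conditional second moment at most $Cv\|\psi\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar g$ be the density of $T^*$, which is the binwise average of the density of $T$. Each bin has probability at least $c_0/M_*$, and $M_*\le n^C$. Chernoff's inequality and a union bound give $\|\bar g/\widehat g-1\|_\infty\le C\delta_n\le1$ with the stated probability.

On each bin, define $f^\sharp$ as $\bar g/\widehat g$ times the mean of $f(T)$ given that $T$ lies in the bin. Part (i) follows because $M_*^{-\beta}\le\delta_n$. Part (ii) follows because $T^*$ is independent of $(T,z)$ given the bin, and $\bar g/\widehat g^{\,2}\le C$.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumption \ref{ass:1}, with probability at least $1-Cn^{-1/4}$, a new error $\varepsilon$ satisfies, for all $a\ge0$ and $|x|\le1$,
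\[
|E_*A_a(x+\varepsilon)-x^a|\le C^{a+1}a!\,n^{-1/8},\qquad E_*A_a(x+\varepsilon)^2\le C^{a+1}(a!)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu(\zeta)=Ee^{\zeta\varepsilon}$. Choose $0<r_0\le1/(4\sigma)$, depending only on $\sigma$, so that $|\mu(\zeta)-1|\le1/2$ and $|e^{\zeta x}-1|\le1/2$ for complex $|\zeta|\le r_0$ and $|x|\le1$.

Divide the numerator and the denominator in \eqref{eq:mu} by $nE\iota_i\ge c\sqrt n$. On $|\zeta|\le r_0$ their means are then $\mu'(\zeta)b(\zeta)+O(n^{-\beta/2})$ and $\mu(\zeta)b(\zeta)$, where
\[
b(\zeta)=\frac1n\sum_iE\{e^{\zeta Z_i(T_{i1})}\mid\iota_i=1\},\qquad|b(\zeta)-1|\le\tfrac12 .
\]
Their variances are at most $Cn^{-1/2}$. By Cauchy's formula, the same bound holds for the expected squared supremum of their deviations from the mean over $|\zeta|\le r_0/2$. So with probability at least $1-Cn^{-1/4}$, both deviations are at most $n^{-1/8}$ on that disc.

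On this event the ratio is within $Cn^{-1/8}$ of $\mu'/\mu$, and hence $|\mu/\widehat\mu-1|\le Cn^{-1/8}$ on the disc. Now $E_*A_a(x+\varepsilon)-x^a$ is the $a$th derivative at 0 of $e^{\zeta x}\{\mu(\zeta)/\widehat\mu(\zeta)-1\}$, so Cauchy's estimate gives the first bound. It also gives $|A_a(z)|\le C^{a+1}a!\,e^{r_0|z|/2}$, which implies the second.
\end{proof}

\subsection{Proofs of the Upper Bounds}

Write $\rho=\rho_{n,N}$ and $r_n=n^{-1}+\rho$.

\begin{proof}[Upper bound in Theorem \ref{thm:est}]
We show that there is an event $\Omega$, determined by the curves and the pilot data, with $\Pr(\Omega^c)\le Cr_n^2$, on which every pair of subjects satisfies
\begin{equation}\label{eq:pair}
\big|E_*\widehat\Delta_{ii'}-\|Z_i-Z_{i'}\|\big|\le C\rho,\qquad\var_*(\widehat\Delta_{ii'})\le Cn\rho^2 .
\end{equation}
The constants $c_1$, $C_4$ and $c_2$ below are chosen in that order.

\emph{Case $L>C_4N$.} Put $x=L/N$ and
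\[
d=\big\lfloor\min\{N^{2\alpha},\,c_1x/\log(ex)\}\big\rfloor,
\]
where $c_1\le1$ is small and $C_4\ge1$ is large enough that $d\ge1$. Then
\[
1/(Nd)\le C\rho,\qquad Nd\log(ed)\le c_1L,\qquad d\le\min(N^{2\alpha},L/N)\le L^{2\alpha/(2\alpha+1)} .
\]
By the last bound and $N\le L$, both $C^qq!$ and $1/\delta$ are $n^{o(1)}$, uniformly in $N$.

Let $V_j$ collect the second quantities in \eqref{eq:feat} for both subjects, and let $\Omega$ be the event that Lemmas \ref{lem:design} and \ref{lem:noise} hold in both groups. On $\Omega$, the means are within $Cq\delta_n+C^{q+1}q!\,n^{-1/8}\le\delta$ of the targets in Proposition \ref{prop:sparse}. Lemma \ref{lem:design}(ii) and the Cauchy--Schwarz inequality over $a$ bound the covariance by $vI$, with $v=\exp\{Cd\log(ed)\}$. The proposition gives bias at most $C\rho$ and variance at most $\exp\{CNd\log(ed)\}$. The latter is at most $\sqrt n$ when $c_1$ is small. Since $\rho\ge1/L$, this proves \eqref{eq:pair}, and also $\Pr(\Omega^c)\le Cn^{-1/4}\le C\rho^2$.

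\emph{Case $L\le C_4N$.} Put $k=\max(1,\lfloor c_2L\rfloor)$ with $c_2\le1/C_4$ small. Then $k\le N$, and in Proposition \ref{prop:dense} we have $s/k\asymp\rho$ and $e^{Ck}\le Cn$. Let $V_j$ be the difference between the two subjects of the first quantities in \eqref{eq:feat}. Let $\Omega$ be the event that Lemma \ref{lem:design} holds in both groups.

Proposition \ref{prop:dense} gives \eqref{eq:pair} once we check that $C\delta_n\le s/k$. We have $s/k\ge N^{-\kappa}/L$. With $b=\beta/(2\beta+1)<\kappa$ and $N\le n^{1/\kappa}$,
\[
\delta_nN^\kappa L\le n^{1-b(1+1/\kappa)}L^{3/2}.
\]
The number $b(1+1/\kappa)$ equals $(6\alpha+1)/(4\alpha+2)$ for $\alpha\le1$, and $(6\alpha+1)/(6\alpha)$ for $\alpha\ge1$. It exceeds 1 because $\alpha>1/2$, so the right side tends to 0.

\emph{Aggregation.} Given the curves and the pilot data, the estimates for disjoint pairs are independent. The conditional variance of $R_0=\sum w_{ii'}\widehat\Delta_{ii'}$ therefore has $O(n^3)$ nonzero terms, each at most $Cn^{-4}\cdot n\rho^2$ on $\Omega$. As $\sum|w_{ii'}|=4$, we obtain
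\begin{equation}\label{eq:R0}
E_*(R_0-\ED_n)^2\le C\rho^2\qquad\text{on }\Omega .
\end{equation}
Since $|\ED_n|\le4$, truncation can only reduce the error, and $\Omega^c$ contributes at most $64\Pr(\Omega^c)$. This proves \eqref{eq:track}.

By \eqref{eq:scale} and the positive definiteness of Gaussian kernels, there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|$. Put $\Theta=E\Phi(X)-E\Phi(Y)$ and $\Phi_i=\Phi(Z_i)-E\Phi(Z_i)$. Then $\ED=\ED(P,Q)=2\|\Theta\|^2$. The rows of $(w_{ii'})$ sum to zero, so
\[
\ED_n-\ED=\frac4n\Big\langle\Theta,\sum_{i\le n}\Phi_i-\sum_{n<i\le2n}\Phi_i\Big\rangle-2\sum_{i\ne i'}w_{ii'}\langle\Phi_i,\Phi_{i'}\rangle .
\]
The $\Phi_i$ are independent, centered and bounded. The two terms thus have second moments at most $C\,\ED/n$ and $C/n^2$. Together with \eqref{eq:track}, this gives
\begin{equation}\label{eq:mse}
E(\hED-\ED)^2\le C(\ED/n+r_n^2).
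\end{equation}
Since $\ED\le4$, the upper bound follows.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:id}]
We may assume $N\ge N_0$. Take $d=\lfloor N^{2\alpha}\rfloor$ in Lemma \ref{lem:rep}, and let $\Delta(x,y)$ be the resulting approximation of $\|x-y\|$. Each power $\{\int\varphi_s(x-y)\}^j$ with $j\le N$ is an integral of a function of $j$ values of $x$ and $y$. So $P\sim_NQ$ implies $\int\Delta(x,y)\,d(P-Q)(x)=0$ for every $y\in\cH$. Therefore
\[
\ED(P,Q)=\iint\{\Delta(x,y)-\|x-y\|\}\,d(P-Q)(x)\,d(P-Q)(y)\le CN^{-(2\alpha+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:test}]
By \eqref{eq:mse} and Markov's inequality, the type I error is at most $C/C_\eta^2$. If $\ED\ge2C_\eta r_n$ and $C_\eta\ge1$, the type II error is at most
\[
\Pr(|\hED-\ED|\ge\ED/2)\le\frac C{n\,\ED}+\frac{Cr_n^2}{\ED^2}\le\frac C{C_\eta}.
\]
Both errors are at most $\eta$ when $C_\eta$ is large.
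\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
Under $H_0$ the array $(\widehat\Delta_{ii'})$ is exchangeable in the subjects. Hence $R_0,\dots,R_{S-1}$ are exchangeable, which gives the level.

For the power we use a second moment argument, as in Kim et al.\ (2022). Lemmas \ref{lem:design} and \ref{lem:noise} allow arbitrary curves, so \eqref{eq:pair} and \eqref{eq:R0} also hold with pooled pilot estimates. Encode the permuted labels by balanced signs $\xi_i$. The permuted weights are
\[
-\frac{2n-1}{2n^2(n-1)}\Big(\xi_i\xi_{i'}+\frac1{2n-1}\Big),\qquad i\ne i' .
\]
They lie in the space of symmetric off-diagonal arrays with zero row sums. In $R_1$ we may therefore replace $(\widehat\Delta_{ii'})$ by its orthogonal projection $(D_{ii'})$ on that space. Sorting terms by the number of shared indices gives
\[
E_\xi\Big(\sum_{i\ne i'}\xi_i\xi_{i'}D_{ii'}\Big)^2=2(1-2E\xi_1\xi_2+E\xi_1\xi_2\xi_3\xi_4)\sum_{i\ne i'} D_{ii'}^2\le8\sum_{i\ne i'}\widehat\Delta_{ii'}^2 .
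\]
By \eqref{eq:pair}, $E(R_1^2\mathbf 1_\Omega)\le Cn^{-2}(1+n\rho^2)\le Cr_n^2$.

The test rejects if $R_0>\ED/2>\max_{l\ge1}R_l$. This fails with probability at most
\[
\Pr(\Omega^c)+\frac C{n\,\ED}+\frac{CSr_n^2}{\ED^2}.
\]
As $\Pr(\Omega^c)\le Cr_n^2$ and $\ED\le4$, the sum is at most $\eta$ when $\ED\ge C_{\eta,S}r_n$.
\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{thm:het}]
Lemma \ref{lem:design} with $A(z)=z$ needs only Assumption \ref{ass:2}. For every $N$, use Proposition \ref{prop:dense} with $k=\min\{N,\max(1,\lfloor c_2L\rfloor)\}$. Then $s/k\asymp\rho+N^{-1}$, and we still have $s/k\ge N^{-\kappa}/L$. So \eqref{eq:pair} holds with $\rho+N^{-1}$ in place of $\rho$. The rest of the proofs for Theorems \ref{thm:est} and \ref{thm:test} is unchanged.
\end{proof}

\subsection{Proofs of the Lower Bounds}

From here on, $N\ge1$ is again the total number of measurements per subject, and $n\ge3$ is arbitrary.

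\begin{lemma}\label{lem:mom}
For every $k\ge1$ there are probability measures satisfying \eqref{eq:pi}.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{0\}\cup[1/(4k^2),1]$. Suppose that a polynomial $g$ of degree at most $k$ satisfies $|g-\mathbf 1_{\{0\}}|<1/4$ on $\mathcal K$. By (M), $h=\max_{[0,1]}|g|$ satisfies $h\le1/4+h/2$, so $h\le1/2$. This contradicts $g(0)>3/4$.

By the Hahn--Banach theorem, there is thus a signed measure on $\mathcal K$ of total variation norm 1 that annihilates these polynomials and has mass at least $1/4$ at 0. Take $\pi_0$ and $\pi_1$ to be twice its positive and negative parts.
\end{proof}

\begin{lemma}\label{lem:gap}
If $P_0(\{0\})\ge1/2$ and $P_1(\|x\|<r)\le1/8$, then $\ED(P_0,P_1)\ge r/60$.
\end{lemma}

\begin{proof}
Put $\mu=P_0-P_1$. By \eqref{eq:scale} and the Cauchy--Schwarz inequality for the Gaussian kernel,
\[
\sqrt\pi\,\ED(P_0,P_1)=\int_0^\infty\!\!\iint e^{-\|x-y\|^2/s^2}d\mu(x)\,d\mu(y)\,ds\ge\int_0^\infty\Big(\int e^{-\|x\|^2/s^2}d\mu(x)\Big)^2ds .
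\]
For $s\le r/2$, the last inner integral is at least $1/2-1/8-e^{-4}>1/4$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:id}]
In Example \ref{ex:1}, any $N$ values of $X$ involve at most $N$ of the $\xi_j$. Their law given $u$ is a polynomial in $u$ of degree at most $N$, so $P_0\sim_NP_1$. Under $P_1$ the probability of no bump is at most $\{1-1/(4N^2)\}^M\le e^{-3}<1/8$. A single bump has norm of order $M^{-\alpha-1/2}\asymp N^{-(2\alpha+1)}$. Now apply Lemma \ref{lem:gap}.
\end{proof}

\begin{proof}[Lower bounds in Theorems \ref{thm:est} and \ref{thm:test}]
Let the times be uniform and the errors normal with standard deviation $\sigma_0=\sigma/2$, so that A.3 holds. We find $P_0,P_1$ with $\ED(P_0,P_1)\ge c\rho_{n,N}$ such that the laws of the data from $n$ subjects are within total variation distance $1/4$. Comparing $(P,Q)=(P_1,P_1)$ with $(P_0,P_1)$ by Le Cam's two-point method then gives the term $\rho_{n,N}$ in both theorems, for every $m$. The summands in \eqref{eq:rho} can be treated one at a time. Example \ref{ex:1} gives $N^{-(2\alpha+1)}$.

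In Examples \ref{ex:2} and \ref{ex:3} we have $X=h\sqrt uf_\xi$, where in the former we write $f_\xi\equiv\xi$. Lemma \ref{lem:gap} gives
\begin{equation}\label{eq:hk}
\ED(P_0,P_1)\ge ch/k .
\end{equation}
Let $\Lambda_f$ be the likelihood ratio of one subject's data under the curve $f$ against the zero curve, and let $E_0$ denote expectation under the zero curve. Then $E_0\Lambda_f\Lambda_g=\{\int\exp(fg/\sigma_0^2)\}^N$. For an independent copy $\xi'$ of $\xi$, define
\[
H(y)=E\Big\{\int_0^1\exp(yf_\xi f_{\xi'})\Big\}^N=\sum_{j\ge0}H_jy^{2j}.
\]
This function is entire, and it is even by the symmetry of $\xi$. By \eqref{eq:pi},
\[
\mathcal D:=E_0\Big(\int\Lambda_f\,d(P_0-P_1)(f)\Big)^2=\sum_{j>k}H_j\Big(\frac h{\sigma_0}\Big)^{4j}\Big(\int u^j\,d(\pi_0-\pi_1)\Big)^2 .
\]
Suppose that for some $R>0$,
\begin{equation}\label{eq:cond}
\max_{|y|=R}|H(y)|\le2n^4,\qquad\vartheta:=\frac{h^2}{\sigma_0^2R}\le\frac1e .
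\end{equation}
Take $k=\lceil4L/\log(1/\vartheta)\rceil$. Cauchy's estimate gives $\mathcal D\le2n^4\sum_{j>k}\vartheta^{2j}\le n^{-4}$. The total variation distance for $n$ subjects is then at most $n\sqrt{\mathcal D}/2\le1/4$. It remains to arrange \eqref{eq:cond}.

In Example \ref{ex:2}, $H(y)=\cosh(Ny)$. Take $R=L/N$ and $h=c\min(1,\sqrt{L/N})$ with $c$ small, so that \eqref{eq:cond} holds. If $N\ge L$, then $k\le5L$, and \eqref{eq:hk} gives $\ED\ge cL^{-1}(L/N)^{1/2}$. If $N<L$, then $\vartheta\le N/(eL)$ and $k\le5L/\log(eL/N)$, so $\ED\ge cL^{-1}\log(eL/N)$.

In Example \ref{ex:3}, let $N\ge L$ and put
\[
s=(\sqrt L/N)^\kappa\le1,\qquad M=\lceil s^{-1/\alpha}\rceil,\qquad R=s^2,\qquad h=cs .
\]
For small $c$, the curves lie in $\cH$ and $\vartheta\le1/e$. With $\bar\xi=M^{-1}\sum_j\xi_j\xi_j'$ and $|y|=R\le1$,
\[
\Big|\int\exp(yf_\xi f_{\xi'})\Big|=\Big|\int_0^1\cosh(y\Psi^2)+\bar\xi\int_0^1\sinh(y\Psi^2)\Big|\le1+R^2+2R|\bar\xi| .
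\]
Since $Ee^{t|\bar\xi|}\le2e^{t^2/(2M)}$, we get $|H(y)|\le2\exp(NR^2+2N^2R^2/M)$. Now $N^2R^2/M\le N^2s^{4+1/\alpha}=L$. Also $M\le2N^{2/(4\alpha+1)}\le2N$, so $NR^2\le2L$. Thus \eqref{eq:cond} holds with $k\le5L$, and \eqref{eq:hk} gives $\ED\ge cs/L$.

For the parametric terms, let $B_t$ put mass $t$ on the constant curve 1 and mass $1-t$ on the zero curve. Then $\ED(B_t,B_{t'})=2(t-t')^2$. With $t=1/2+cn^{-1/2}$ and $c$ small, samples of size $n$ from $B_{1/2}$ and $B_t$ are within total variation distance $1/4$, even when fully observed. Taking $Q=B_{1/2}$ gives $n^{-1}$ for testing. Taking $Q=B_0$ gives $n^{-1/2}$ for estimation.
\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{thm:het}]
The preceding models satisfy Assumption \ref{ass:2}, so only the term $N^{-1}$ remains. Use Example \ref{ex:2} with $k=N$ and $h=\min(1,\sigma)$. Given $X$, let the measurements be independent, with values $\pm h$ and mean $X$. After averaging over $\xi$, the likelihood of one subject is a polynomial in $u$ of degree at most $N$. The data therefore have the same law under $P_0$ and $P_1$, while $\ED(P_0,P_1)\ge c/N$ by \eqref{eq:hk}.
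\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
If $N_i\le N$ almost surely, Example \ref{ex:1} gives an alternative whose data have the same law as under a null hypothesis. So no level $\eta$ test is consistent against it.

Otherwise, choose $N(n)\to\infty$ such that $\Pr\{N_i\ge N(n)\}\ge n^{-1/2}$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$ each group has $n'=\lfloor\sqrt n/2\rfloor$ subjects with at least $N(n)$ measurements. Conditionally on the $N_i$, apply Theorems \ref{thm:est} and \ref{thm:test} to those subjects. If there are too few, accept $H_0$ and return the estimate 0. The error and the separation are $O(n^{-1/4}+\rho_{n',N(n)})$, which tends to 0. Since $\ED(P,Q)>0$ for $P\ne Q$, part (i) follows.

For the Poisson law, Stirling's formula shows that $N(n)=\lfloor L/(4\log L)\rfloor$ is admissible for large $n$. Then $\rho_{n',N(n)}\asymp\log\log L/L$. Conversely, let $\bar N=\lceil3L/\log L\rceil$. With probability tending to 1 we have $\max_{i\le n}N_i\le\bar N$, and the first sample can then be produced by discarding measurements from a sample with $\bar N$ per subject. So the least favorable pair for $(n,\bar N)$ yields data within total variation distance $1/4+o(1)$. Its energy distance is at least $c\rho_{n,\bar N}\asymp\log\log L/L$, which proves part (ii).
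\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214.
\item Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO 2016}.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\item Chen, Y., Lin, H., Wang, X. and Wen, C. (2025). A minimax two-sample test for functional data via Grothendieck's divergence. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2537455.
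\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
\item Cribeiro-Ramallo, J., Kalinke, F. and Szab\'o, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item F\"ollmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 447--487.
\item Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. \emph{Statist. Sinica} 17, 1511--1531.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 225--251.
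\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65, 139--165.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
\item Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.
\item Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016). A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis. \emph{J. R. Stat. Soc. C} 65, 395--414.
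\item Sz\'ekely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. \emph{InterStat}, November (5).
\item Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. In \emph{Advances in Neural Information Processing Systems} 30.
\item Tolstikhin, I., Sriperumbudur, B. K. and Sch\"olkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. In \emph{Advances in Neural Information Processing Systems} 29.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In \emph{ICML 2019}.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\item Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.} 23(73), 1--51.
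\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.
\item Zhang, J.-T. and Chen, J. (2007). Statistical inferences for functional data. \emph{Ann. Statist.} 35, 1052--1079.
\item Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.
\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\item Zhu, C. and Wang, J.-L. (2023). Testing homogeneity: the trouble with sparse functional data. \emph{J. R. Stat. Soc. B} 85, 705--731. arXiv:2207.00941.
\end{list}

\end{document}
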